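# The Dimension Count Is Asymptotically Optimal for Embedding Real Tensors of Fixed Order and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the embedding dimension that applies to every linear sketch of real tensors. For fixed order $d\ge2$ and rank $r$, a linear map on $(\mathbb R^n)^{\otimes d}$ whose kernel contains no nonzero tensor of rank at most $r$ has at least $rdn-O(\log n)$ rows. A Kronecker-structured Gaussian sketch attains the leading term. For rank one, the bound $(1-o(1))dn$ persists for $d\le\log_2n-4\log_2\log_2n$, and we show that some restriction on $d$ is necessary. The proof uses complex cobordism. As applications, we determine the asymptotic number of measurements that identify all real tensors of fixed order and rank, and we show that the Lusternik–Schnirelmann category of $SO(n)$ exceeds its mod-2 cup length for all large $n$.

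## 1 Introduction

Jiang [16] proved Gordon-type inequalities for two families of random embeddings acting on rank-one tensors, and left open the problem of lower bounds for general sets. The strongest form of this problem allows an arbitrary sketch, designed with full knowledge of the signal set. This paper studies that form. Its difficulty is specific to the real field, and is already present when each factor ranges over a whole sphere.

### 1.1 Gordon's theorem and the question of a converse

Write $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ for the Gaussian width of $T$.

**Theorem 1** (Gordon [9]). *Let $T$ be a subset of a Euclidean unit sphere and $0<\epsilon<1$. If $G$ is a standard Gaussian matrix with $m\ge C(w(T)^2+1)/\epsilon^2$ rows, then with probability at least $1/2$, $|\frac1m\|Gx\|^2-1|\le\epsilon$ for all $x\in T$.*

The guarantee studied in [16] is

$$\big|\|Sx\|^2-\|x\|^2\big|\le\epsilon\|x\|^2\quad\text{for all }x=u^1\otimes\cdots\otimes u^d,\ u^j\in T^j.\tag{1}$$

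For $T^j=\mathbb S^{n-1}$, Theorem 1 achieves (1) with $O(dn\log d/\epsilon^2)$ rows. Since these tensors have about $dn$ parameters, one expects $dn$ rows to be necessary.

Over $\mathbb C$ this is immediate, because a subspace of codimension at most $d(n-1)$ must contain a rank-one tensor. Over $\mathbb R$ it can fail completely. The product of $d$ quaternions satisfies (1) with $n=m=4$ and $\epsilon=0$, for every $d$. The question is how much a real sketch can save when $n$ is large.

### 1.2 Contributions

Throughout, rank means real CP rank, and rank-one tensors are nonzero.

**Definition 1** (Escape dimension). *Let $\mu_r(n,d)$ be the least $m$ for which some linear map $S:(\mathbb R^n)^{\otimes d}\to\mathbb R^m$ has no nonzero tensor of rank at most $r$ in its kernel.*

A sketch satisfying (1) on full spheres with any $\epsilon<1$ has at least $\mu_1(n,d)$ rows. Our results are as follows.

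1. For fixed $d\ge2$ and $r\ge1$,
$$\mu_r(n,d)=rdn-O_{r,d}(\log n).$$
The lower bound (Theorem 3) has explicit constants and holds even for nonlinear sketches that are continuous and odd. In rank one it reads
$$\mu_1(n,d)\ge dn-9d^32^d\lceil\log_2n\rceil\qquad(n\ge2).$$
We know of no earlier lower bound on $\mu_1(n,d)$ above $2n$, for any $d$.

2. Linear growth in $d$ cannot continue forever. Section 5 shows that $O(n^2\log n/\epsilon^2)$ rows suffice for (1), whatever the order.

3. For fixed $d\ge2$ and $r$, identifying all real tensors of rank at most $r$ takes $2rdn-O_{r,d}(\log n)$ linear measurements (Section 6.1).

4. The Lusternik–Schnirelmann category of $SO(n)$ is at least $n\log_2n-O(n\log\log n)$. This is asymptotically twice the mod-2 cup length, its conjectured value (Section 6.2).

## 2 Related Work

Sharp or nearly sharp bounds are known for several particular tensor ensembles [3, 4, 5], and the lower bounds discussed in [16] are also of this kind. They do not constrain other sketches. Lower bounds of Johnson–Lindenstrauss type [18] do apply to arbitrary maps, but they assume that pairwise distances are preserved, which (1) does not require.

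For $d=2$ and $r=1$, Definition 1 is the classical problem of nonsingular bilinear maps, which is tied to immersions of real projective spaces. Hopf [11] gave the mod-2 obstruction. Later work, including that of James [15], Astey [2] and Davis [6], gives $\mu_1(n,2)\ge2n-O(\log n)$, and Milgram's constructions [20] show that a logarithmic saving does occur. The use of cobordism Euler classes by Astey and Davis is the closest precedent for our proof.

For real matrices of rank at most $r\le n/2$, Eldar, Needell and Plan [8] showed that $4nr-4r^2$ measurements suffice for uniform recovery. Xu [24] proved this optimal for $n=2^k+r$ and showed that it is not optimal for $n=4$, $r=1$. For fixed $r$, our bound gives optimality up to $O(\log n)$ for every $n$.

Our deep input is the Conner–Floyd conjecture, proved by Ravenel and Wilson [23]; for the prime 2 see Mitchell [21] and Johnson and Wilson [17]. The latter paper also describes the Brown–Peterson homology of elementary abelian groups, which underlies Section 4.2. Factoring the 2-series of a formal group over its torsion points comes from Drinfeld's level structures [7] and their use in topology [12]. Our contribution is to combine these tools with a 2-adic computation of the Euler class of a tensor sketch.

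## 3 Dimension Counting and a Mod-2 Approach

The upper bound is standard, and the row-wise tensored sketch of [16] already attains it.

**Lemma 1** (Dimension count). *Let $X\subset(\mathbb C^n)^{\otimes d}$ be a closed algebraic cone of dimension at most $m$. Let $S$ have rows $v_i^1\otimes\cdots\otimes v_i^d$, $i\in[m]$, with independent real standard Gaussian factors. Then $X\cap\ker S=\{0\}$ almost surely. In particular, $\mu_r(n,d)\le r(d(n-1)+1)$.*

The first approach to a lower bound is Hopf's. A sketch with no rank-one tensor in its kernel gives a nowhere-zero section of $m$ copies of a line bundle on $(\mathbb{RP}^{n-1})^d$. The top Stiefel–Whitney class must vanish, so

$$(t_1+\cdots+t_d)^m=0\quad\text{in }\mathbb F_2[t_1,\dots,t_d]/(t_1^n,\dots,t_d^n).$$

But this identity holds as soon as $m$ is a power of two with $m\ge n$. The method therefore never proves more than $2n$, however many factors there are. The relevant multinomial coefficients are nonzero integers, but they are even. We need an obstruction that survives multiplication by two.

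## 4 A 2-adic Approach: Lower Bounds for Arbitrary Sketches

In complex cobordism, multiplication by two will act on our obstruction like multiplication by a polynomial of bounded degree. We arrange that the obstruction contains only $O(\log n)$ factors of two. Absorbing them then costs only $O(\log n)$ dimensions.

### 4.1 Preliminaries

We use the following standard facts about complex cobordism $MU$ [1, 22].

**Euler classes.** The coefficient ring $L=MU_*$ is torsion-free and lives in even nonnegative degrees, with $L_0=\mathbb Z$. Complex vector bundles have natural Euler classes. These multiply under direct sums, and vanish if the bundle has a nowhere-zero section. For line bundles,
$$e(\xi\otimes\xi')=e(\xi)+_Fe(\xi'),$$
where $a+_Fb=a+b+\cdots$ is a formal group law over $L$. The formal difference $a-_Fb$ is a unit multiple of $a-b$. We write $[2](t)=t+_Ft=2t+\cdots$.

**The torus.** Let $\mathbb T=(S^1)^h$ and $V=\{\pm1\}^h\subset\mathbb T$. A character of $\mathbb T$ defines a line bundle on $B\mathbb T$. Over the quotient of a free $\mathbb T$-space, its sections are the functions that transform by that character. Let $y_1,\dots,y_h$ be the Euler classes of the coordinate characters, and put
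$$R=L[[y_1,\dots,y_h]],\qquad\mathfrak m=(y_1,\dots,y_h).$$

The group $MU_*(B\mathbb T)$ consists of the $L$-linear functionals on $R$ that vanish on some power of $\mathfrak m$. The cap product is given by $\langle g,f\cap\beta\rangle=\langle fg,\beta\rangle$. A class of degree $2q$ vanishes on $\mathfrak m^{q+1}$ and takes integer values on monomials of degree $q$.

**The transfer.** The map $p:BV\to B\mathbb T$ is a principal bundle with fibre the torus $\mathbb T/V$. Pulling manifolds back along $p$ gives an $L$-linear map
$$p^!:MU_*(B\mathbb T)\to MU_{*+h}(BV),\qquad p^!(f\cap\beta)=p^*f\cap p^!\beta.\tag{2}$$
The image of a point is the *toral class* $\tau=[(\mathbb{RP}^1)^h\to BV]$, and $2\tau=0$.

**Theorem 2** (Conner–Floyd conjecture at the prime 2 [23, 21, 17]). *The annihilator of $\tau$ in Brown–Peterson homology is the ideal $(2,v_1,\dots,v_{h-1})$ of $BP_*=\mathbb Z_{(2)}[v_1,v_2,\dots]$.*

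Let $v\in L$ be the coefficient of $t^{2^h}$ in $[2](t)$. The ring map $MU\to BP$ sends $v$ to $v_h$ modulo this ideal. The only consequence of Theorem 2 that we need is

$$v^\nu\tau\ne0\quad\text{for all }\nu\ge0.\tag{3}$$

### 4.2 Trading powers of two for degree

Define the ideal
$$\mathfrak a=\{f\in R:\ p^!(f\cap\beta)=0\text{ for all }\beta\in MU_*(B\mathbb T)\}.$$
For $J\subseteq[h]$, let $e_J$ be the formal group sum of the $y_j$ with $j\in J$. Put
$$\Delta=\prod_{\emptyset\ne J\subseteq[h]}\ \sum_{j\in J}y_j.$$
This polynomial is nonzero mod 2 and has degree $2^{h-1}$ in each variable.

**Lemma 2** (Factorization of two). *There is $U\in R$ with constant term $v$ such that $2\equiv-U\prod_{J\ne\emptyset}e_J\pmod{\mathfrak a}$.*

**Lemma 3** (Detection). *Let $\beta\in MU_{2q}(B\mathbb T)$ and $\nu\ge0$. Suppose that, for some monomial $g$, the polynomial $g\Delta^\nu$ has degree $q$ and $\langle g\Delta^\nu,\beta\rangle$ is odd. Then $p^!(2^\nu\beta)\ne0$.*

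### 4.3 Low-rank tensors in the kernel of a sketch

Fix $d\ge2$, $r\ge1$ and dimensions $n_1,\dots,n_d$ with $n=\max_jn_j\ge2$. Set

$$h=r(d-1)+1,\qquad\lambda=\lceil\log_2n\rceil,\qquad E=9r^2d^22^h\lambda,\tag{4}$$

and assume that $n_j\ge E$ for all $j$. Let $\Lambda=rd\lambda2^{h-1}$, and let $B$ be the power of two with $4h\Lambda\le B<8h\Lambda$. Let $M_j$ be the largest multiple of $B$ with $2(M_j+\Lambda+1)\le n_j$. Since $2(B+\Lambda+1)\le17h\Lambda$ and $18h\Lambda\le E$,

$$2M_j>n_j-17h\Lambda>0.\tag{5}$$

We parametrize tensors by the product of unit spheres

$$Y=\mathbb S\big((\mathbb C^{M_1})^r\big)\times\prod_{i=1}^r\prod_{j=2}^d\mathbb S\big(\mathbb C^{M_j+\Lambda+1}\big),$$

with points written $\big((z_1,\dots,z_r),(u_{ij})\big)$. Label the $h$ coordinates of $\mathbb T$ as $t_0,t_{ij}$, and their Euler classes as $y_0,y_{ij}$. The action

$$u_{ij}\mapsto t_{ij}u_{ij},\qquad z_i\mapsto t_0\Big(\prod_{j\ge2}t_{ij}^{-1}\Big)z_i\tag{6}$$

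is free. Its quotient $Z$ is a complex projective bundle with fibre $\mathbb{CP}^{rM_1-1}$ over $\prod_{i,j}\mathbb{CP}^{M_j+\Lambda}$. It defines a class $[Z]\in MU_*(B\mathbb T)$.

**Lemma 4** (The Euler class of a sketch). *Let $k=r\sum_{j=1}^dM_j-\Lambda-1$. There are an integer $0\le\nu<rd\lambda$ and a class $\beta\in MU_{2h\Lambda}(B\mathbb T)$ such that*
$$y_0^k\cap[Z]=2^\nu\beta.$$
*Among monomials of degree $h\Lambda$, the class $\beta$ takes an odd value exactly on $y_0^\Lambda\prod_{i,j}y_{ij}^\Lambda$.*

The $M_j$ were rounded to multiples of $B$ so that a single multinomial coefficient has the least 2-adic valuation. The margin $\Lambda$ leaves room for the power of $\Delta$ in Lemma 3.

**Theorem 3** (Lower bound for arbitrary sketches). *Let $d\ge2$, $r\ge1$ and $\max_jn_j\ge2$. Let $E$ be as in (4), and assume $\min_jn_j\ge E$. Let $S:\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}\to\mathbb R^m$ be continuous with $S(-x)=-S(x)$. If*
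$$m<r\sum_{j=1}^d(n_j-E),$$
*then $S(x)=0$ for some unit-norm tensor $x$ of rank at most $r$.*

**Corollary 1.** *For $n,d\ge2$ and $r\ge1$, with $E$ as in (4),*
$$rd(n-E)\le\mu_r(n,d)\le rdn-r(d-1).$$
*If $d\le\log_2n-4\log_2\log_2n$, then $\mu_1(n,d)\ge dn(1-18/\log_2n)$. For all larger $d$, $\mu_1(n,d)\ge n\log_2n-O(n\log\log n)$ as $n\to\infty$.*

In the first of these two ranges, for large $n$ and constant $\epsilon$, no linear map satisfying (1) on full spheres improves on Gordon's bound by more than a factor $O(\log d)$.

## 5 Clifford Embedding

The lower bound cannot extend to all orders. The following elementary construction combines Theorem 1 with the classical norm identity for Clifford multiplication. We first multiply the factors in the Clifford algebra, and then apply a Gaussian matrix. The products lie in a group whose dimension does not depend on $d$.

**Proposition 1** (Order-independent embedding). *Let $n,d\ge2$, $0<\epsilon<1$ and $\bar d=\min(n,d)$. Some linear map with $O(\epsilon^{-2}n\bar d\log\bar d)$ rows satisfies (1) for all real rank-one tensors. Moreover, $\mu_1(n,d)\le\binom n2+1$.*

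The construction passes through dimension $2^n$, and we make no claim about its running time.

## 6 Applications

### 6.1 Signal Recovery

A linear map *identifies* a set of signals if it is injective on that set. This is necessary for uniform recovery by any decoder.

**Corollary 2** (Optimal number of measurements). *Fix $d\ge2$ and $r\ge1$. The least number of linear measurements that identify all tensors of rank at most $r$ in $(\mathbb R^n)^{\otimes d}$ is $2rdn-O_{r,d}(\log n)$. Gaussian rank-one measurements attain the leading term almost surely.*

For structured factors, the lower bound splits into a sum over the individual sets, as the upper bounds of [16] do.

**Corollary 3** (Structured factors). *Let $d\ge2$, and suppose that each $T^j\subset\mathbb S^{n-1}$ receives a continuous odd map from $\mathbb S^{k_j-1}$, where $k_j\ge2$. Put $E'=9d^22^d\lceil\log_2\max_jk_j\rceil$ and assume $\min_jk_j\ge E'$. Then every linear sketch satisfying (1) with $\epsilon<1$ has $m\ge\sum_j(k_j-E')$.*

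**Example 1.** Suppose every factor is $k$-sparse, as in [16, Example 1], with arbitrary signal norm and fixed $d\ge2$. Restricting to one support and applying Corollary 2 shows that identification requires $2dk-O_d(\log k)$ measurements. Differences of signals lie in a finite union of algebraic cones of dimension at most $2(d(k-1)+1)$, so that many measurements suffice by Lemma 1. This concerns noiseless identification only.

### 6.2 The Category of the Rotation Group

The Lusternik–Schnirelmann category $\operatorname{cat}(X)$ is the least $c$ such that $X$ is covered by $c+1$ open sets, each contractible in $X$. It is at least the mod-2 cup length $\operatorname{cup}(X)$. For $SO(n)$ the two agree when $n\le10$, and equality has been conjectured for every $n$; see [13, 14].

A small categorical cover of $SO(n)$, composed with Clifford multiplication, would give a nonlinear sketch contradicting Theorem 3.

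**Theorem 4.** *As $n\to\infty$,*
$$\operatorname{cat}(SO(n))\ge n\log_2n-O(n\log\log n),\qquad\operatorname{cup}(SO(n))\le\tfrac12n\log_2n+O(n).$$
*In particular, $\operatorname{cat}(SO(n))>\operatorname{cup}(SO(n))$ for all sufficiently large $n$.*

## 7 Discussion

For fixed order and rank, no real sketch can save more than $O(\log n)$ rows over the dimension count. Three questions remain open here. For large $d$, we only place $\mu_1(n,d)$ between about $n\log_2n$ and $n^2/2$. Our lower bound does not improve as $\epsilon\to0$. Finally, Corollary 3 measures general sets topologically, so it does not give a converse in terms of Gaussian width.

## References

[1] J. F. Adams. *Stable Homotopy and Generalised Homology*, Part II. University of Chicago Press, 1974.

[2] L. Astey. Geometric dimension of bundles over real projective spaces. *Quart. J. Math. Oxford*, 31, 1980.

[3] S. Bamberger, F. Krahmer, and R. Ward. Johnson–Lindenstrauss embeddings with Kronecker structure. arXiv:2106.13349, 2021.

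[4] L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

[5] J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors II: asymmetry. arXiv:2505.24144, 2025.

[6] D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.*, 120, 1984.

[7] V. G. Drinfeld. Elliptic modules. *Math. USSR-Sbornik*, 23, 1974.

[8] Y. C. Eldar, D. Needell, and Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 33, 2012.

[9] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

[10] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[11] H. Hopf. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.*, 13, 1941.

[12] M. J. Hopkins, N. J. Kuhn, and D. C. Ravenel. Generalized group characters and complex oriented cohomology theories. *J. Amer. Math. Soc.*, 13, 2000.

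[13] N. Iwase, K. Kikuchi, and T. Miyauchi. On Lusternik–Schnirelmann category of SO(10). *Fund. Math.*, 234, 2016.

[14] N. Iwase, M. Mimura, and T. Nishimoto. Lusternik–Schnirelmann category of non-simply connected compact simple Lie groups. *Topology Appl.*, 150, 2005.

[15] I. M. James. On the immersion problem for real projective spaces. *Bull. Amer. Math. Soc.*, 69, 1963.

[16] Q. Jiang. Near-isometric properties of Kronecker-structured random tensor embeddings. In *NeurIPS*, 2022.

[17] D. C. Johnson and W. S. Wilson. The Brown–Peterson homology of elementary $p$-groups. *Amer. J. Math.*, 107, 1985.

[18] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

[19] H. B. Lawson and M.-L. Michelsohn. *Spin Geometry*. Princeton University Press, 1989.

[20] R. J. Milgram. Immersing projective spaces. *Ann. of Math.*, 85, 1967.

[21] S. A. Mitchell. A proof of the Conner–Floyd conjecture. *Amer. J. Math.*, 106, 1984.

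[22] D. Quillen. Elementary proofs of some results of cobordism theory using Steenrod operations. *Adv. Math.*, 7, 1971.

[23] D. C. Ravenel and W. S. Wilson. The Morava K-theories of Eilenberg–MacLane spaces and the Conner–Floyd conjecture. *Amer. J. Math.*, 102, 1980.

[24] Z. Xu. The minimal measurement number for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 44, 2018.

## A Proofs for Section 3

*Proof of Lemma 1.* Let $X_i$ be the part of $X$ annihilated by the first $i$ rows. Given $X_i$, choose a nonzero point on each irreducible component of positive dimension. The value of the next row at such a point is a nonzero polynomial in its Gaussian factors, so it is almost surely nonzero. Hence the dimension drops at each step until it reaches zero, and a zero-dimensional cone is $\{0\}$.

The Zariski closure of the tensors of rank at most $r$ is a cone of dimension at most $r(d(n-1)+1)$, which gives the last claim. $\square$

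## B Proofs for Section 4

*Proof of Lemma 2.* The series $[2](e_J)$ is the Euler class of the square of a character. That square is trivial on $V$, so $[2](e_J)\in\mathfrak a$ by (2).

We next show that $g=e_J-e_{J'}$ can be cancelled modulo $\mathfrak a$ when $J\ne J'$. Its linear part has coefficient $\pm1$ at some $y_j$. Replacing $y_j$ by $g$ therefore gives another coordinate system for $R$. In the basis of $MU_*(B\mathbb T)$ dual to the new monomials, cap product with $g$ lowers one index, so it is surjective. If $fg\in\mathfrak a$, write any $\beta$ as $g\cap\beta'$ to get
$$p^!(f\cap\beta)=p^!(fg\cap\beta')=0.$$
Thus $f\in\mathfrak a$.

List the $e_J$ as $e_1=0,e_2,\dots,e_{2^h}$. They lie in $\mathfrak m$, so we can divide with remainder by each $t-e_l$ in $R[[t]]$. Doing so successively gives

$$[2](t)=\sum_{l=1}^{2^h}\rho_l\prod_{i<l}(t-e_i)+G(t)\prod_{i=1}^{2^h}(t-e_i),\qquad\rho_l\in R,\quad G\in R[[t]].\tag{7}$$

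Suppose $\rho_1,\dots,\rho_{l-1}\in\mathfrak a$. Substituting $t=e_l$ gives $\rho_l\prod_{i<l}(e_l-e_i)\in\mathfrak a$, and cancellation gives $\rho_l\in\mathfrak a$. By induction, every $\rho_l$ lies in $\mathfrak a$.

Comparing coefficients of $t$ in (7) now yields
$$2\equiv-G(0)\prod_{J\ne\emptyset}e_J\pmod{\mathfrak a}.$$
Setting $y=0$ in (7) and comparing coefficients of $t^{2^h}$ shows that $U=G(0)$ has constant term $v$. $\square$

*Proof of Lemma 3.* Put $f=g\,(-U\prod_{J\ne\emptyset}e_J)^\nu$. Then
$$f\equiv2^\nu g\pmod{\mathfrak a},\qquad f\equiv(-v)^\nu g\Delta^\nu\pmod{\mathfrak m^{q+1}}.$$
Since $f\in\mathfrak m^q$, the class $f\cap\beta$ is $\langle f,\beta\rangle$ times the class of a point. Therefore
$$p^*g\cap p^!(2^\nu\beta)=p^!(f\cap\beta)=\langle g\Delta^\nu,\beta\rangle(-v)^\nu\tau=v^\nu\tau,$$
where the last step uses $2\tau=0$. This is nonzero by (3). $\square$

Let $\alpha(N)$ denote the number of ones in the binary expansion of $N$. By Legendre's formula, a multinomial coefficient with parts $N_1,\dots,N_l$ has 2-adic valuation $\sum_i\alpha(N_i)-\alpha(\sum_iN_i)$.

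**Lemma 5.** *Let $M$ be a positive multiple of $B=2^\kappa$, and let $t$ be an integer with $|t|<B/2$. Then*

1. *$\alpha(M+t)\ge\alpha(M)$, with equality only for $t=0$;*
2. *$\alpha(M-1+t)\le\alpha(M-1)$.*

*Proof.* Subadditivity gives $\alpha(M)\le\alpha(M-B)+1$.

For the first part, if $t>0$ then $\alpha(M+t)=\alpha(M)+\alpha(t)$. If $t<0$, then $B/2<B+t<B$, so
$$\alpha(M+t)=\alpha(M-B)+\alpha(B+t)\ge\alpha(M)-1+2.$$

For the second part, note that $\alpha(M-1)=\alpha(M-B)+\kappa$. If $t\le0$, then $\alpha(M-1+t)=\alpha(M-B)+\alpha(B-1+t)$, and the last term is at most $\kappa$. If $t>0$, then
$$\alpha(M-1+t)=\alpha(M)+\alpha(t-1)\le\alpha(M-B)+1+(\kappa-1).\qquad\square$$

*Proof of Lemma 4.* Write
$$\rho=rM_1,\qquad\ell_*=r\sum_{j\ge2}M_j,\qquad M_+=\sum_{j\ge1}M_j.$$
Then $k=\rho-1+\ell_*-\Lambda$, and $Z$ has complex dimension
$$D=\rho-1+\ell_*+(h-1)\Lambda=k+h\Lambda.$$

**Step 1: Relations.** Let $w_i$ be the formal group sum of $y_{i2},\dots,y_{id}$. Thus $w_i=\sum_jy_{ij}+\delta_i$, where $\delta_i$ has order at least two in these variables. The coordinates $u_{ij}$ and $(z_1,\dots,z_r)$ are nowhere-zero sections of the bundles specified by (6). Their Euler classes vanish, so in $MU^*(Z)$ we have

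$$y_{ij}^{M_j+\Lambda+1}=0,\qquad Q(y_0)=0,\quad\text{where }Q(X)=\prod_{i=1}^r(X-w_i)^{M_1}.$$

Here we replaced $y_0-_Fw_i$ by its unit multiple $y_0-w_i$. Let
$$A=L[y_{ij}]/(y_{ij}^{M_j+\Lambda+1}),$$
and define $H_\ell\in A$ by $\prod_i(1-w_iT)^{-M_1}=\sum_\ell H_\ell T^\ell$. As Laurent series in $1/X$,
$$X^K=Q(X)\sum_{\ell\ge0}H_\ell X^{K-\rho-\ell}.$$
The terms with $\ell\le K-\rho$ form a polynomial multiple of $Q$. Taking polynomial parts of the others gives, for $K\ge\rho-1$,

$$y_0^K=\sum_{l=0}^{\rho-1}H_{K-\rho+1+l}\,Q_l(y_0)\quad\text{in }MU^*(Z),\tag{8}$$

where $Q_l$ is the polynomial part of $Q(X)/X^{l+1}$.

**Step 2: Valuations.** Set
$$\nu=r\Big(\alpha(M_1-1)+\sum_{j\ge2}\alpha(M_j)-\alpha(M_+-1)\Big).$$
This is $r$ times the valuation of a multinomial coefficient, so $\nu\ge0$. Each of the first $d$ digit sums is at most $\lambda$, and the last is positive, so $\nu<rd\lambda$. We claim that, for all $\ell\ge\ell_*-\Lambda$,

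$$H_\ell\equiv\begin{cases}2^\nu\prod_{i,j}y_{ij}^{M_j}&\text{if }\ell=\ell_*,\\0&\text{otherwise}\end{cases}\pmod{2^{\nu+1}A}.\tag{9}$$

By the multinomial expansion, $H_\ell$ is the sum of the terms

$$\prod_{i=1}^r\left[\frac{(M_1-1+\sum_ja_{ij}+b_i)!}{(M_1-1)!\,b_i!\,\prod_ja_{ij}!}\ \delta_i^{b_i}\prod_jy_{ij}^{a_{ij}}\right],\qquad\sum_{i,j}a_{ij}+\sum_ib_i=\ell.$$

Consider a term that is nonzero in $A$. Put $c_{ij}=a_{ij}-M_j$ and $\sigma_i=\sum_jc_{ij}+b_i$. The relations of $A$, the order of $\delta_i$, and the bound on $\ell$ give

$$c_{ij}\le\Lambda,\qquad\sigma_i+b_i\le(d-1)\Lambda,\qquad\sum_i\sigma_i\ge-\Lambda.$$

Summing the middle inequality gives $\sum_ib_i\le h\Lambda$, and hence $\sum_{i,j}c_{ij}\ge-(h+1)\Lambda$. It follows that $c_{ij}\ge-(2h-1)\Lambda$ and $|\sigma_i|\le h\Lambda$. All the $c_{ij}$ and $\sigma_i$ are therefore less than $B/2$ in absolute value.

The $i$-th multinomial coefficient has valuation
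$$\alpha(M_1-1)+\sum_{j\ge2}\alpha(M_j+c_{ij})+\alpha(b_i)-\alpha(M_+-1+\sigma_i).$$
By Lemma 5 this is at least $\nu/r$, with equality exactly when $b_i=0$ and $c_{ij}=0$ for all $j$. This proves (9).

**Step 3: The class $\beta$.** By (8) and (9), $y_0^k$ is divisible by $2^\nu$ in $MU^{2k}(Z)$. Hence $y_0^k\cap[Z]=2^\nu\beta$ for some $\beta\in MU_{2h\Lambda}(B\mathbb T)$.

Take a monomial $y_0^ag$ of degree $h\Lambda$, where $g$ involves only the $y_{ij}$. Apply (8) with $K=k+a$ and multiply by $g$. The product $gH_{\ell_*-\Lambda+a+l}$ has order at least $\ell_*+(h-1)\Lambda+l$ in the $y_{ij}$. It therefore vanishes in $A$ for $l\ge1$. For $l=0$ it equals an integer $c$ times the top monomial $\prod y_{ij}^{M_j+\Lambda}$.

Since $Q_0(y_0)\equiv y_0^{\rho-1}$ modulo the $y_{ij}$, we obtain
$$2^\nu\langle y_0^ag,\beta\rangle=c\,\Big\langle y_0^{\rho-1}\prod_{i,j}y_{ij}^{M_j+\Lambda},[Z]\Big\rangle=\pm c.$$
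The last equality holds because the top monomial is dual to a fibre $\mathbb{CP}^{\rho-1}$, on which $y_0$ restricts to a generator. By (9), $c/2^\nu$ is odd exactly when $a=\Lambda$ and $g=\prod y_{ij}^\Lambda$. $\square$

*Proof of Theorem 3.* Take $k,\nu,\beta$ from Lemma 4. By (5),
$$2k\ge r\sum_j(n_j-17h\Lambda)-2\Lambda-2\ge r\sum_j(n_j-E)>m,$$
so we may regard $S$ as taking values in $\mathbb C^k$.

View the complex spaces in the definition of $Y$ as real subspaces of the corresponding $\mathbb R^{n_j}$. Using real tensor products, define
$$\Phi(z,u)=\sum_{i=1}^rz_i\otimes u_{i2}\otimes\cdots\otimes u_{id}.$$
Consider the equations
$$S(\Phi(z,u))=0,\qquad\langle u_{i2},u_{i'2}\rangle_{\mathbb R}=0\quad(i<i').\tag{10}$$
At a solution the summands of $\Phi$ are orthogonal, so $\|\Phi\|^2=\sum_i\|z_i\|^2=1$. A solution of (10) thus proves the theorem.

Suppose there is none. Under the subgroup $V$, the function $S\circ\Phi$ transforms by $t_0$, and each inner product transforms by $t_{i2}t_{i'2}$. The left sides of (10) therefore form a nowhere-zero section of a complex vector bundle on $Y/V$. Its Euler class is the pullback of $y_0^k\,o$, where
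$$o=\prod_{i<i'}(y_{i2}+_Fy_{i'2}),$$
and this pullback must vanish. Since $p^![Z]=[Y/V\to BV]$, formula (2) gives

$$p^!\big(2^\nu(o\cap\beta)\big)=0.\tag{11}$$

The leading form $\bar o$ of $o$ divides $\Delta$. Thus $\bar o\Delta^\nu$ is nonzero mod 2, and its degree in each variable is at most $(\nu+1)2^{h-1}\le\Lambda$. Choose one of its monomials with odd coefficient. Let $g$ be the monomial that completes it to $y_0^\Lambda\prod y_{ij}^\Lambda$. By Lemma 4,
$$\langle g\Delta^\nu,o\cap\beta\rangle=\langle g\bar o\Delta^\nu,\beta\rangle$$
is odd. Lemma 3, applied to $o\cap\beta$, contradicts (11). $\square$

*Proof of Corollary 1.* The upper bound is Lemma 1. The lower bound is Theorem 3 when $n\ge E$, and is trivial otherwise. For $r=1$ and $d\le\log_2n-4\log_2\log_2n$, we have $E\le18n/\log_2n$. Finally, fixing a factor shows that $\mu_1(n,d)$ is nondecreasing in $d$. $\square$

## C Proofs for Section 5

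*Proof of Proposition 1.* Give the Clifford algebra $\mathrm{Cl}_n$ the Euclidean norm in which its $2^n$ standard monomials are orthonormal. Left multiplications by the generators are anticommuting, skew-symmetric orthogonal maps. Hence multiplication by a unit vector is an isometry, and the linear map
$$\mathrm{cl}(u^1\otimes\cdots\otimes u^d)=u^1\cdots u^d$$
preserves the norm of every rank-one tensor.

It sends unit rank-one tensors into $\mathrm{Pin}(n)$. This group is a double cover of $O(n)$ with kernel $\{\pm1\}$, and unit vectors map to reflections [19]. Every orthogonal matrix is a product of at most $n$ reflections. Thus each point in the image $\Gamma$ of the unit rank-one tensors is, up to sign, a product of at most $\bar d$ unit vectors.

Covering each factor at scale $s/\bar d$ and telescoping shows that, for $0<s\le1$, the set $\Gamma$ is covered by
$$2(\bar d+1)(3\bar d/s)^{n\bar d}$$
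balls of radius $s$. Dudley's integral gives $w(\Gamma)^2=O(n\bar d\log\bar d)$. Applying Theorem 1 to $\Gamma$ proves the first claim.

For the second, $\mathrm{Pin}(n)$ is a manifold of dimension $\binom n2$ that avoids the origin. The pairs $(G,\gamma)$ with $\gamma\in\mathrm{Pin}(n)$ and $G\gamma=0$ form a manifold whose dimension is less than that of the space of matrices $G$, once $G$ has $\binom n2+1$ rows. Almost every such $G$ therefore has no zero on $\mathrm{Pin}(n)$. $\square$

## D Proofs for Section 6

We will use one extension fact. A continuous odd map to $\mathbb R^m$, defined on a compact symmetric subset of a Euclidean space, has a continuous odd extension to the whole space. To obtain it, extend by Tietze's theorem and take the odd part.

*Proof of Corollary 2.* The differences of tensors of rank at most $r$ are exactly the tensors of rank at most $2r$. The required number is therefore $\mu_{2r}(n,d)$. Apply Corollary 1 and Lemma 1. $\square$

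*Proof of Corollary 3.* Let $\varphi_j:\mathbb S^{k_j-1}\to T^j$ be the given maps. For unit vectors $a^j$, define
$$S'(a^1\otimes\cdots\otimes a^d)=S\big(\varphi_1(a^1)\otimes\cdots\otimes\varphi_d(a^d)\big).$$
Unit factors are unique up to signs whose product is one, so $S'$ is well defined. It is continuous and odd, and by (1) it has no zero. Extend it and apply Theorem 3 with $r=1$. $\square$

*Proof of Theorem 4.* Let $c=\operatorname{cat}(SO(n))$. Take a cover $U_0,\dots,U_c$ as in the definition, with a subordinate partition of unity $\psi_0,\dots,\psi_c$. The double cover $\pi:\mathrm{Spin}(n)\to SO(n)$ is trivial over each $U_i$. So there are continuous functions $s_i:\pi^{-1}(U_i)\to\{\pm1\}$ with $s_i(-\gamma)=-s_i(\gamma)$. The map
$$\phi(\gamma)=\big(\psi_i(\pi\gamma)\,s_i(\gamma)\big)_{i=0}^c\in\mathbb R^{c+1},$$
with the $i$-th entry set to zero outside $\pi^{-1}(U_i)$, is continuous, odd and nowhere zero. Extend it to $\mathrm{Cl}_n$.

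Let $d$ be the largest even integer not exceeding $\log_2n-4\log_2\log_2n$. Since $d$ is even, $\mathrm{cl}$ sends unit rank-one tensors into $\mathrm{Spin}(n)$. Thus $\phi\circ\mathrm{cl}$ has no zero on them. For large $n$, Theorem 3 gives
$$c+1\ge dn(1-18/\log_2n)=n\log_2n-O(n\log\log n).$$

On the other hand, by [10, Theorem 3D.2],
$$H^*(SO(n);\mathbb F_2)=\bigotimes_{i<n,\ i\text{ odd}}\mathbb F_2[\zeta_i]/(\zeta_i^{p_i}),$$
where $p_i$ is the least power of two with $ip_i\ge n$. The cup length is therefore $\sum_i(p_i-1)$. At most $n/2^{j+1}+1$ odd integers $i$ have $p_i=2^j$, and only $1\le j\le\lceil\log_2n\rceil$ occurs. Summing over $j$ gives
$$\operatorname{cup}(SO(n))\le\tfrac n2\lceil\log_2n\rceil+4n.\qquad\square$$
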